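# Global stability of day-to-day dynamics for direct transit services with non-monotone boarding queues

Claude

*Autonomous unpublished manuscript*

## Abstract

Boarding priority makes the cost of one transit link depend on the flows of others. Akamatsu, Satsukawa and Oyama (2023) argue from monotonicity of these costs that the network generalized extreme value (NGEV) equilibrium exists, is unique, and is globally stable. We show that the costs are never monotone when priority is present, and that all three conclusions can fail.

We then prove a stability theorem that does not use monotonicity. It concerns direct services: each trip boards at most once, and the queues form ordered zones such that passengers choose within one zone and ride through later zones only. Other costs are constant, except for crowding on the link leaving the first queue of a run. The crowding slope must be below $2/(\bar\theta q)$, where $\bar\theta$ is the largest choice sensitivity and $q$ is total demand. For arbitrary capacities, queue lengths and increasing barrier costs, there is at most one equilibrium. When it exists, a cost-adjustment dynamic converges to it exponentially from every initial state.

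The constant 2 cannot be increased, and uniqueness can fail with one transfer or without the ordering of zones. An equilibrium exists in any network in which every origin-destination pair has an uncapacitated path. Under that condition, the stability theorem also tolerates sufficiently small transfer demand and general crowding.

*Keywords:* schedule-based transit assignment, boarding priority, gross substitutes, uniqueness, Lyapunov stability

## 1. Introduction

On a crowded transit line, a place in a vehicle goes first to those already on board and then to those who reached the platform earliest. Passengers respond by changing their run and their departure time. Akamatsu, Satsukawa and Oyama (2023), hereafter ASO, gave an analytical model of this behavior. Each position in a queue is a link of a time-space network, whose cost becomes infinite as the vehicle fills. Paths are chosen according to the NGEV model.

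Three questions must be answered before such a model can be used for prediction:

1. Does an equilibrium exist within the capacities?
2. Is it unique?
3. Does a day-to-day adjustment process reach it?

ASO answer all three affirmatively in their Theorems 6.3–6.5. Their proofs require a monotone link cost map. Their Lemma 3.1 obtains this by treating a triangular matrix with positive diagonal as positive definite. That step is invalid, and we give counterexamples to the three theorems themselves. An improvement must therefore replace the statement as well as the proof.

We use a different property of priority. When the load ahead of a queue position rises by one passenger, that position loses exactly one place. For passengers who board once, a rise in the cost of one position moves demand to the others. Together these facts make the excess demand for queue positions behave like that of a market with gross substitutes, however steep the costs are.

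The main result (Theorem 6.3) concerns direct services with ordered zones, whose non-boarding costs are constant apart from limited crowding. It states that an equilibrium, if one exists, is unique and globally asymptotically stable under a variant of the cost dynamic of ASO. Two common systems are covered:

- a many-to-many line without crowding, on which passengers board at their own station;
- a many-to-one network with choice of station and with crowding on the maximum-load sections, up to a sharp threshold.

Transfers and general crowding are covered only when they are small. Our counterexamples show that some restriction on them is unavoidable.

Section 2 discusses earlier work. Sections 3 and 4 define the model, and Section 5 rewrites it in terms of excess demand. Section 6 proves the stability results and shows their limits, and Section 7 concludes. The appendices contain the existence proofs, the counterexamples, and an algorithm.

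## 2. Related Literature

### 2.1. Schedule-based transit assignment with priority

Nguyen et al. (2001) represented priority through residual capacities and asymmetric boarding penalties. Hamdouch et al. (2004) proved existence for a strategic model with loading priorities. For deterministic choice with hard capacities, Harks et al. (2024) proved existence with fixed departure times and outside options. Feng et al. (2026) gave a complementarity formulation, an existence theorem, and examples of multiple equilibria. These results concern existence and computation. To our knowledge, ASO is the only study asserting global day-to-day stability for stochastic assignment with explicit boarding priority.

### 2.2. Theoretical analysis of day-to-day dynamics

General stability results for non-separable costs assume monotonicity (Hofbauer and Sandholm, 2009; Smith and Watling, 2016; Ye, 2022). So does the recent Markovian equilibrium theory of Yao and Zhang (2026). Proposition 3.1 below shows that priority costs do not satisfy this assumption. Related failures of monotonicity and stability are known for departure time choice at a road bottleneck (Iryo, 2008; Lamotte and Geroliminis, 2021).

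Our method comes from price adjustment under gross substitutes (Arrow et al., 1959) and from the related uniqueness theory of M-functions (Rheinboldt, 1970; Berry et al., 2013). Como et al. (2015) used $\ell_1$ contraction for dynamical flow networks. The closest argument is that of Cianfanelli and Como (2019), who used it for logit dynamics with separable costs on parallel routes and their series compositions. Combining contracting subsystems in a cascade is also standard (Sontag, 2010).

### 2.3. Contributions of the study

- **Global stability without monotone costs.** We identify a substitutes structure in the excess demand of priority queues. For direct services with limited crowding, it yields uniqueness and a Lyapunov function that can be evaluated without knowing the equilibrium. It also yields exponential convergence, for all adjustment speeds, whenever an equilibrium exists.
- **Existence.** We give a sufficient condition for arbitrary networks. For the direct services above, with free choice of queue position, we give a necessary and sufficient condition.
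- **Limits of the theory.** We disprove the general statements of ASO and show that our crowding threshold is sharp. We also show that neither the single boarding nor the ordering of zones can be omitted.

## 3. Problem settings

### 3.1. Time-space network with boarding queues

Let $G=(\mathcal N,\mathcal L)$ be a finite acyclic network. Each run has a capacity $\mu>0$ and serves an ordered sequence of queues. We write $\mu_\psi$ for the capacity of the run serving queue $\psi$.

A queue consists of on-board nodes $i_1,i_2,\dots$, none of which is an origin or a destination. Node $i_l$ is entered by a *boarding link* $b_l$. Its only outgoing link is the *on-board link* $e(b_l)$, whose flow is called the *load* of $b_l$. For $l\ge2$, the only other link entering $i_l$ is $e(b_{l-1})$. The last on-board link is the *departing link* of the queue.

Except in the first queue of a run, one further link enters $i_1$. This *through link* carries the passengers who stayed on board. Every path using it has earlier used the departing link of the preceding queue of that run.

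This is the network of ASO, except that we allow consecutive stations to be written as one queue when nobody alights between them. Let $\mathcal B$ be the set of boarding links. Let $\mathcal O$ be the set of links that are neither boarding nor on-board links; it includes the through links.

### 3.2. Travel costs with priority

The following assumption holds throughout.

**Assumption 3.1.** A boarding link has cost $C_b(x)=f_b(x_{e(b)})$. The function $f_b:[0,\mu)\to\mathbb R_+$ is $C^1$, satisfies $f_b'>0$, and tends to infinity at the capacity $\mu$ of its run. Every other link has cost $C_a(x)=g_a(x_a)$, where $g_a:\mathbb R_+\to\mathbb R_+$ is $C^1$ and nondecreasing.

Let $Y$ be the set of nonnegative link flows that are conserved at on-board nodes and have all loads below capacity.

**Proposition 3.1.** If some boarding link $b$ is preceded in its queue by a boarding link or a through link, then $C$ is not monotone on $Y$.

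*Proof.* Let $\mu/4<s<3\mu/4$. Let $x$ put flow $s$ on $b$. Let $x'$ put $s-\mu/4$ on $b$ and $\mu/2$ on the preceding link. All other flows in $\mathcal B\cup\mathcal O$ are zero, and on-board flows follow by conservation. As $s\uparrow3\mu/4$,
$$
(C(x')-C(x))\cdot(x'-x)=-\tfrac{\mu}{4}\bigl[f_b(s+\mu/4)-f_b(s)\bigr]+O(1)\to-\infty. \qquad\square
$$

Thus Proposition 3.1 of ASO fails whenever one link has priority over another.

## 4. Network GEV equilibrium assignment

### 4.1. NGEV route choice model

Each origin-destination (OD) pair $w=(o,d)$ has demand $q_w>0$, and $q=\sum_wq_w$. The pair has a subnetwork of admissible links, each lying on an admissible $o$–$d$ path. Below, its paths are the $o$–$d$ paths of this subnetwork.

The parameters $\theta_i>0$ and $\alpha_{ij}\in(0,1]$ may depend on $w$. We impose the usual condition for consistency with random utility (Daly and Bierlaire, 2006): $\theta_i\le\theta_j$ on every admissible link $ij$ with $j\ne d$. Let $\bar\theta$ be the largest $\theta_i$ over all nodes and pairs.

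For link costs $c$, the model (Oyama et al., 2022) is given by $S_d=0$ and
$$
S_i=-\frac1{\theta_i}\ln\sum_j\alpha_{ij}e^{-\theta_i(c_{ij}+S_j)},\qquad
p_{ij}=\alpha_{ij}e^{-\theta_i(c_{ij}+S_j-S_i)}. \tag{4.1}
$$
A path $\rho$ has probability $P_\rho=\prod_{ij\in\rho}p_{ij}$ and cost $c_\rho=\sum_{a\in\rho}c_a$.

**Lemma 4.1.** For every OD pair and every link $a$:

(a) $\partial P_\rho/\partial c_a\ge0$ if $a\notin\rho$, and $\partial P_\rho/\partial c_a\le0$ if $a\in\rho$;

(b) $\sum_\rho|\partial P_\rho/\partial c_a|\le\bar\theta/2$;

(c) $\sum_\rho P_\rho c_\rho\le\min_\rho c_\rho+\Gamma$, with $\Gamma$ independent of $c$.

*Proof.* Let $\pi_i$ be the probability of using $a$ when starting from $i$. Backward induction in (4.1) gives $\partial S_i/\partial c_a=\pi_i$.

(a) For $\rho=(i_0,\dots,i_r)$, summation by parts gives
$$
\frac{\partial\ln P_\rho}{\partial c_a}
=\theta_{i_0}\pi_{i_0}+\sum_{k=1}^{r-1}(\theta_{i_k}-\theta_{i_{k-1}})\pi_{i_k}
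-\theta_{\mathrm{tail}(a)}\mathbf 1[a\in\rho].
$$
This is nonnegative if $a\notin\rho$. If $a\in\rho$, acyclicity gives $\pi_{i_k}=0$ beyond the tail of $a$. The positive terms then sum to at most $\theta_{\mathrm{tail}(a)}$.

(b) Put $v_i=-\partial\pi_i/\partial c_a$ and $\tau_{ij}=\mathbf 1[ij=a]+\pi_j$, so that $\pi_i=\sum_jp_{ij}\tau_{ij}$. Differentiation gives
$$
v_i=\theta_i\Bigl(\sum_jp_{ij}\tau_{ij}^2-\pi_i^2\Bigr)+\sum_jp_{ij}v_j .
$$
We claim that $v_i\le\bar\theta\pi_i(1-\pi_i)$. By backward induction, $v_j\le\bar\theta\tau_{ij}(1-\tau_{ij})$; when $ij=a$, both sides vanish. Substitution proves the claim. By (a) and $\sum_\rho P_\rho=1$, the sum in (b) equals $2v_o\le\bar\theta/2$.

(c) By (4.1), $c_\rho=S_o+\sum_{ij\in\rho}\theta_i^{-1}\ln(\alpha_{ij}/p_{ij})$. Since $p_{ij}\le1$, every path costs at least $S_o-\sum_{ij}\theta_i^{-1}\ln(1/\alpha_{ij})$. Since $\alpha_{ij}\le1$, the entropy bound at each node shows that the mean cost is at most $S_o+\sum_{i\neq d}\theta_i^{-1}\ln\operatorname{outdeg}(i)$. $\square$

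### 4.2. NGEV equilibrium assignment

The link demand $F_a(c)=\sum_wq_w\sum_{\rho\ni a}P^w_\rho(c)$ is smooth. Let $X$ be the set of link flows that route all demand on admissible paths.

**Definition 4.1.** An *equilibrium* is a flow $x\in X\cap Y$ with $x=F(C(x))$.

The flows of each OD pair are then determined by $C(x)$.

### 4.3. Direct services

The next three assumptions are used only where stated.

**Assumption 4.1 (direct service).** The queues are partitioned into zones $\Psi_1,\dots,\Psi_n$, and each OD pair is assigned a zone. Every path of the pair contains at most one boarding link, and that link lies in the pair's zone. Every through link on the path belongs to a queue of a later zone.

**Assumption 4.2 (limited crowding).** Each $g_a$ is constant, except possibly on the departing links of queues without a through link. For some $\chi\in[0,1)$, these links satisfy $\bar\theta q\,g_a'\le2\chi$ on $[0,\mu]$.

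**Assumption 4.3 (outside path).** Every OD pair has a path without boarding links.

For trips without transfers, Assumption 4.1 holds in the following two settings.

- *Many-to-many lines.* The platforms can be numbered increasingly along every run. Passengers choose a run and a queue position at their own platform. Each platform is a zone.
- *Many-to-one networks.* Nobody leaves a run before its last boarding station. Each run is one queue, and there is one zone. Passengers may also choose among stations. Assumption 4.2 then permits crowding on the maximum-load section of every run.

## 5. Equivalent excess-demand problem

We partition $I=\mathcal B\cup\mathcal O$ into *chains*. The chain of a queue consists of its through link, if any, followed by its boarding links in order. Every remaining link of $\mathcal O$ is a chain by itself. Write $a^-$ and $a^+$ for the predecessor and successor of $a$ in its chain. Terms referring to a missing neighbor are zero.

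The state $u$ belongs to
$$
U=\prod_{b\in\mathcal B}[f_b(0),\infty)\times[0,q+1]^{\mathcal O}.
$$
For $b\in\mathcal B$, $u_b$ is the anticipated cost and $y_b=f_b^{-1}(u_b)$ is the anticipated load. For $a\in\mathcal O$, $y_a=u_a$ is the anticipated flow. The cost vector $c(u)$ is given by
$$
c_b=u_b,\qquad c_{e(b)}=g_{e(b)}(y_b),\qquad c_a=g_a(y_a).
$$
All non-boarding costs are bounded on $U$. We define the *excess demand*
$$
E_a(u)=F_a(c(u))+y_{a^-}-y_a,\qquad a\in I. \tag{5.1}
$$
Summing along a chain, up to and including a boarding link $b$, gives
$$
\sum_{k\preceq b}E_k(u)=F_{e(b)}(c(u))-y_b. \tag{5.2}
$$

**Proposition 5.1.** The map $u\mapsto F(c(u))$ is a bijection from the zeros of $E$ onto the equilibria.

*Proof.* Let $E(u)=0$ and $x=F(c(u))$. Then $x_a=y_a$ on $\mathcal O$, and $x_{e(b)}=y_b<\mu$ by (5.2). Hence $x\in X\cap Y$ and $c(u)=C(x)$, and $x$ determines $u$. Conversely, an equilibrium $x$ gives the zero defined by $u_b=C_b(x)$ and $u_a=x_a$. $\square$

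We therefore also call the zeros of $E$ equilibria.

**Lemma 5.1.** Restrict some coordinates of $u$ to compact intervals having the same lower endpoints as in $U$, and fix the others. There is a point of this box at which each restricted coordinate satisfies $E_a\ge0$, with equality unless $u_a$ is at its upper endpoint.

*Proof.* Apply Brouwer's theorem to the projection of $u+E(u)$ onto the box. At a fixed point, $E_a>0$ can occur only at an upper endpoint, and $E_a<0$ only at a lower endpoint. At a lower endpoint $y_a=0$, so $E_a\ge0$ by (5.1). $\square$

## 6. Global stability of equilibrium

### 6.1. Day-to-day dynamics

ASO study the flow dynamic
$$
\dot x=F(C(x))-x \qquad\text{[Dynamic-D]}
$$
and a cost dynamic of the form $\dot c=Q[F(c)-C^{-1}(c)]$. We use a variant of the latter that remains meaningful when some costs are constant.

**Definition 6.1.** For a diagonal matrix $Q$ with arbitrary positive entries $Q_a$, *Dynamic-E* is
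$$
\dot u=QE(u),\qquad u(0)\in U.
$$

The anticipated cost of a queue position rises when demand for it exceeds the anticipated number of boarders, $y_b-y_{b^-}$. Anticipated loads always remain below capacity, although the demand $F(c(u))$ may exceed capacity during the adjustment.

The field $E$ is bounded and $C^1$, and it does not point out of $U$ on any face. Hence solutions are unique and remain in $U$ for all $t\ge0$.

### 6.2. Lyapunov function for the dynamical system

In this subsection, Assumptions 4.1 and 4.2 hold. Let the *block* $I_j$ be the union of the chains of zone $j$. Let $I_{n+1}$ contain the remaining links of $\mathcal O$.

Put $J=\nabla E(u)$ and $m_a=dy_a/du_a>0$. With $\mathbf 1_a$ denoting a unit vector, column $a$ of $J$ is
$$
J_{\cdot a}=m_a(\mathbf 1_{a^+}-\mathbf 1_a)+D_{\cdot a}+R_{\cdot a}. \tag{6.1}
$$
Here $D_{\cdot a}=R_{\cdot a}=0$ for $a\in\mathcal O$, and for $a\in\mathcal B$,
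$$
D_{ka}=\frac{\partial F_k}{\partial c_a},\qquad
R_{ka}=m_a\,g'_{e(a)}(y_a)\frac{\partial F_k}{\partial c_{e(a)}}.
$$
The column $R_{\cdot a}$ vanishes unless $a$ is the last boarding link of a queue without a through link.

**Lemma 6.1.** For $a\in I_j$ and all $u\in U$:

(a) $J_{ka}=0$ for $k\in I_1\cup\dots\cup I_{j-1}$;

(b) $D_{ka}\ge0$ for $k\in I_j\setminus\{a\}$, and $\sum_{k\in I_j}D_{ka}\le0$;

(c) $\sum_{k\in I_j}|R_{ka}|\le\chi m_a$;

(d) $J_{aa}+\sum_{k\in I_j\setminus\{a\}}|J_{ka}|\le0$.

*Proof.* The statements are immediate for $a\in\mathcal O$, so let $a\in\mathcal B$. A path using $a$ boards in zone $j$. So does a path using $e(a)$, if the queue has no through link. Thus only pairs of zone $j$ contribute to $D_{\cdot a}$ and $R_{\cdot a}$. Their paths contain no link of an earlier block, which proves (a).

Each of these paths contains at most one link of $I_j$. A path containing $k\in I_j\setminus\{a\}$ therefore avoids $a$, so $D_{ka}\ge0$ by Lemma 4.1(a). The total flow of these pairs on $I_j$ is their demand minus their flow on paths without boarding links. The latter flow is nondecreasing in $c_a$. This proves (b).

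Likewise, Lemma 4.1(b) gives $\sum_{k\in I_j}|\partial F_k/\partial c_{e(a)}|\le\bar\theta q/2$, which proves (c).

The expression in (d) is subadditive in the column, and $D$ contributes at most zero by (b). If $a^+$ exists, the first term of (6.1) contributes zero and $R_{\cdot a}=0$. Otherwise these two terms contribute at most $-m_a+\chi m_a$. $\square$

By (a), the first $j$ blocks form an autonomous subsystem. Inequality (d) need not be strict. The next lemma obtains strictness by weighting the positions within each queue.

**Lemma 6.2.** For each compact box $K\subset U$ there are weights $\omega_a>0$ and a number $\lambda>0$ such that, on $K$,
$$
\omega_aJ_{aa}+\sum_{k\ne a}\omega_k|J_{ka}|\le-\lambda\omega_a\qquad\text{for all }a\in I. \tag{6.2}
$$

*Proof.* Choose $m,\beta>0$ such that $m_a\ge m$ and $\sum_{k\in I}(|D_{ka}|+|R_{ka}|)\le\beta$ on $K$ for all $a$. Let $\ell(a)$ be the number of links after $a$ in its chain, and let $L=\max_a\ell(a)$. Set
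$$
\gamma=\frac{m}{2(m+\beta)},\qquad
\lambda=\frac{(1-\chi)m\gamma^L}{4},\qquad
\sigma=\min\{1,\lambda/\beta\},
$$
$$
\eta_a=(1-\chi)\gamma^{\ell(a)+1},\qquad
\omega_a=\sigma^j(1-\eta_a)\quad(a\in I_j).
$$
Fix $a\in I_j$ and divide the left side of (6.2) by $\sigma^j$. We bound the rows of $I_j$ first.

By Lemma 6.1(b), the contribution of $D$ is at most
$$
(1-\eta_a)D_{aa}+\sum_{k\in I_j\setminus\{a\}}D_{ka}\le-\eta_aD_{aa}\le\beta\eta_a .
$$
If $\ell(a)\ge1$, the other two terms of (6.1) contribute $-m_a(\eta_{a^+}-\eta_a)$. If $\ell(a)=0$, they contribute at most $-m_a(1-\eta_a)+\chi m_a$. In both cases the stated quantity equals $-m_a(1-\chi)\gamma^{\ell(a)}(1-\gamma)$. The rows of $I_j$ therefore contribute at most
$$
-(1-\chi)\gamma^{\ell(a)}\bigl[m(1-\gamma)-\beta\gamma\bigr]
=-(1-\chi)\gamma^{\ell(a)}\frac m2\le-2\lambda .
$$
Earlier blocks contribute nothing, and later blocks contribute at most $\sigma\beta\le\lambda$. Hence the left side of (6.2) is at most $-\lambda\sigma^j\le-\lambda\omega_a$. $\square$

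Write $\|\xi\|_\omega=\sum_a\omega_a|\xi_a|$ and $\kappa=\lambda\min_aQ_a$.

**Theorem 6.1 (Lyapunov functions).** Under Assumptions 4.1 and 4.2, let $u(\cdot)$ solve Dynamic-E and remain in a compact box $K$ during $[s,t]$. Then $V(u)=\|E(u)\|_\omega$ satisfies
$$
V(u(t))\le e^{-\kappa(t-s)}V(u(s)).
$$
If $u^*\in K$ is an equilibrium, the same estimate holds for $N(u)=\|Q^{-1}(u-u^*)\|_\omega$. Both statements also hold for the subsystem of the first $j$ blocks.

*Proof.* The left side of (6.2) is convex in $J$. Hence (6.2) holds for every average $A$ of Jacobians over points of $K$. If $h>0$ and $hQ_a|A_{aa}|\le1$ for all $a$, the column-sum formula for the induced norm gives
$$
\|\xi+hAQ\xi\|_\omega\le(1-h\kappa)\|\xi\|_\omega. \tag{6.3}
$$
The vector $\xi=E(u)$ satisfies $\dot\xi=JQ\xi$. The vector $\xi=Q^{-1}(u-u^*)$ satisfies $\dot\xi=AQ\xi$, where $A$ averages $J$ over the segment from $u^*$ to $u$. In both cases, (6.3) bounds the upper right derivative of $\|\xi\|_\omega$ by $-\kappa\|\xi\|_\omega$, and Gronwall's inequality applies. Deleting the later blocks preserves (6.2), which proves the last statement. $\square$

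### 6.3. Some remarks on the Lyapunov function

First, $V$ is a weighted sum of the mismatches between demand and anticipated flow. One network loading evaluates it. Its weights depend on the box $K$, but not on the equilibrium.

Second, the argument uses only smoothness and the three properties in Lemma 4.1. It applies to any route choice model having them.

Third, (5.2) shows how the two dynamics differ. Under Dynamic-D, a load responds to the excess demand of its own position and of all positions ahead of it. Under Dynamic-E, it responds only to its own. Theorem 6.6(b) shows that the first rule can be unstable where the second is globally stable.

### 6.4. Existence, uniqueness, and stability

The first result places no restriction on transfers or crowding.

**Theorem 6.2 (existence in general networks).** Under Assumption 4.3, an equilibrium exists. Moreover, there is a compact box in which every trajectory of Dynamic-E eventually remains.

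*Proof.* The costs are bounded one boarding link at a time along each run, and Lemma 5.1 is then applied. The details are in Appendix A. $\square$

We now state the main result.

**Theorem 6.3 (uniqueness and global stability).** Suppose that Assumptions 4.1 and 4.2 hold. For every positive diagonal $Q$:

(a) There is at most one equilibrium.

(b) If an equilibrium $u^*$ exists, it is globally asymptotically stable under Dynamic-E. There is $\kappa^*>0$, independent of $u(0)$, such that $u(t)-u^*=O(e^{-\kappa^*t})$. The implied constant may depend on $u(0)$. The link demands converge at the same rate.

(c) If no equilibrium exists, every trajectory is unbounded.

In particular, case (b) applies whenever Assumption 4.3 also holds.

*Proof.* (a) Two equilibria lie in a common box. Apply the estimate for $N$, centered at one of them, to the stationary trajectory at the other. It shows that they coincide. The same argument applies to each subsystem.

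(b) We prove by induction on $j$ that the first $j$ blocks converge exponentially. Assume this for the first $j-1$ blocks. Let $\xi$ be the restriction of $Q^{-1}(u-u^*)$ to $I_j$. By Lemma 6.1(a),
$$
\dot\xi=A(t)Q_{I_j}\xi+r(t),\qquad
r(t)=E_{I_j}\bigl(u_{<j}(t),u^*_{I_j}\bigr)-E_{I_j}(u^*). \tag{6.4}
$$
Here $A(t)$ averages the $j$th diagonal block of $J$ as the coordinates in $I_j$ move from $u^*_{I_j}$ to $u_{I_j}(t)$.

Since $E$ is locally Lipschitz, the induction hypothesis makes $\|r(t)\|_1$ integrable. For $j=1$ it is zero. Lemma 6.1(d) holds on all of $U$, so the upper right derivative of $\|\xi\|_1$ is at most $\|r(t)\|_1$. Thus block $j$ is bounded. The first $j$ blocks consequently remain in a compact box, and Theorem 6.1 gives their exponential convergence. This completes the induction.

Now fix a box $K^*$ that is a neighborhood of $u^*$ relative to $U$. Small sublevel sets of its function $N$ are forward invariant, so $u^*$ is Lyapunov stable. Every trajectory eventually stays in $K^*$, so the rate $\kappa^*$ of that box applies to all of them. The statement on link demands follows because $F(c(\cdot))$ is $C^1$.

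(c) A bounded trajectory satisfies $V(u(t))\to0$ by Theorem 6.1. Any limit point is then an equilibrium. $\square$

Without outside paths, existence can still be decided zone by zone. For a set $\Phi$ of queues, let $q(\Phi)$ be the total demand of the pairs all of whose paths board in $\Phi$.

**Theorem 6.4 (exact condition for existence).** Suppose that Assumptions 4.1 and 4.2 hold. Suppose also that every pair allowed to use one boarding link of a queue may use all of them. Let the equations $E_a=0$ of the first $j-1$ blocks have a solution, and let $t_\psi$ be the resulting through flow of $\psi\in\Psi_j$ (zero if there is no through link). Then the equations of the first $j$ blocks have a solution if and only if
$$
q(\Phi)<\sum_{\psi\in\Phi}(\mu_\psi-t_\psi)\qquad\text{for every nonempty }\Phi\subseteq\Psi_j. \tag{6.5}
$$
An equilibrium exists if and only if this test is passed successively for $j=1,\dots,n$.

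*Proof.* See Appendix B. $\square$

Condition (6.5) is a Hall-type condition on the capacity that upstream passengers actually leave. The condition $X\cap Y\ne\emptyset$ of ASO asks only that they could leave enough.

ASO assume strictly increasing costs on access and on-board links. The next result admits such costs, as well as transfers, when their effect is small.

**Theorem 6.5 (weak transfers and general crowding).** Fix $Q$ and an instance satisfying Assumptions 4.1–4.3. Fix finitely many further OD pairs, each having an outside path and otherwise arbitrary paths. There is $\delta>0$, depending on these data, with the following property. Add total demand at most $\delta$ on the further pairs. Add to each $g_a$ a $C^1$ function whose values and derivative lie in $[0,\delta]$ on $[0,q+1+\max_\psi\mu_\psi]$. The resulting instance has a unique equilibrium, and the conclusions of Theorem 6.3(b) hold for it.

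*Proof.* Take $\delta\le1$ and retain the state space $U$. The constants in Appendix A can be chosen uniformly over these instances. Hence each instance has an equilibrium, and a single box eventually contains all trajectories of all instances. In particular, it contains all equilibria. Enlarge its upper cost bounds by one to obtain $K$.

As $\delta\to0$, the perturbed Jacobians converge uniformly on $K$ to the unperturbed Jacobian. For small $\delta$ they therefore satisfy (6.2) with $\lambda/2$. The proof of Theorem 6.1 for the full system uses only (6.2). It gives uniqueness, Lyapunov stability, and a common exponential rate. $\square$

### 6.5. Limits of the theorems

**Theorem 6.6.** With logit choice ($\theta_i\equiv1$), there are instances of each of the following kinds.

(a) Assumptions 4.1 and 4.2 hold and $X\cap Y\ne\emptyset$, but no equilibrium exists.

(b) There is one OD pair and one queue of three boarding links. Assumptions 4.1–4.3 hold, but the unique equilibrium is unstable under Dynamic-D.

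(c) There are at least two equilibria, in each of these settings:

1. Non-boarding costs are constant, there are no through links, and paths board at most twice.
2. Non-boarding costs are constant, and each pair boards once, at its own station. The runs visit the stations in different orders.
3. Assumption 4.1 holds with one zone. The only nonconstant $g_a$ are linear costs on departing links, and $\bar\theta q\,g_a'$ is any prescribed number greater than 2.

The nonexistence, instability and multiplicity persist when $\varepsilon x_a$ is added to every non-boarding cost, for small $\varepsilon>0$.

*Proof.* See Appendix C. $\square$

By the last statement, (a), (c) and (b) contradict Theorems 6.3, 6.4 and 6.5 of ASO, respectively, under their own cost assumptions. Case (c3) shows that the constant 2 in Assumption 4.2 cannot be increased.

## 7. Concluding remarks

Boarding priority is incompatible with monotone link costs. For direct services it nevertheless gives the excess demand a substitutes structure. With limited crowding, this structure yields uniqueness and, whenever an equilibrium exists, global exponential convergence of a cost-adjustment dynamic. No bound on the steepness of the boarding costs is needed.

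Two limitations remain. The rate in Lemma 6.2 decreases geometrically with the length of the queues and may be conservative. Transfers, and crowding along a many-to-many line, are covered only by the perturbation result of Theorem 6.5. Useful explicit bounds for these cases remain to be found.

## Appendix A. Proof of Theorem 6.2

Non-boarding costs are bounded on $U$, and all costs are nonnegative. Assumption 4.3 and Lemma 4.1(c) therefore give a constant $M$ with
$$
u_b\,F_b(c(u))\le M\qquad(u\in U,\ b\in\mathcal B). \tag{A.1}
$$

For $b\in\mathcal B$, let $b'$ be the preceding boarding link of the same run. Put $y_{b'}=0$ if there is none. Define
$$
W_b=\begin{cases}
E_b+E_{b^-}-\sum_{k\preceq b'}E_k & \text{if $b^-$ is a through link},\\
E_b & \text{otherwise},
\end{cases}
$$
where the sum runs over the chain of $b'$. In the first case, $F_{b^-}\le F_{e(b')}$. Equations (5.1) and (5.2) thus give, in both cases,
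$$
W_b\le F_b+y_{b'}-y_b. \tag{A.2}
$$
Let $Z_b$ be the same linear combination with each $E_k$ replaced by $u_k/Q_k$. Then $\dot Z_b=W_b$.

We construct bounds $\bar c_b$ in order along each run. Suppose that the earlier boarding links satisfy $u_k\le\bar c_k$. There are then constants $\epsilon_b>0$ and $\Lambda_b\ge0$, independent of the trajectory, with
$$
y_{b'}\le\mu-2\epsilon_b,\qquad |Z_b-u_b/Q_b|\le\Lambda_b .
$$
Choose $\hat c_b>f_b(0)$ such that $M/\hat c_b+\mu-f_b^{-1}(\hat c_b)\le\epsilon_b$. By (A.1) and (A.2),
$$
u_b\ge\hat c_b\quad\Longrightarrow\quad W_b\le-\epsilon_b. \tag{A.3}
$$
Once the earlier bounds hold permanently, $\dot Z_b\le-\epsilon_b$ whenever $Z_b\ge\hat c_b/Q_b+\Lambda_b$. Hence $Z_b$ eventually stays at or below that level. From then on,
$$
u_b\le\bar c_b:=\hat c_b+2Q_b\Lambda_b .
$$
By induction, every trajectory eventually remains in $\prod_b[f_b(0),\bar c_b]\times[0,q+1]^{\mathcal O}$.

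Apply Lemma 5.1 to this box. For $a\in\mathcal O$ we have $E_a\le0$ at the upper endpoint, so $E_a=0$. Proceed along each run. If the earlier excess demands vanish, then $W_b=E_b\ge0$. By (A.3), $u_b<\hat c_b\le\bar c_b$, so $E_b=0$. Thus $E(u)=0$. $\square$

## Appendix B. Proof of Theorem 6.4

The solution of the first $j-1$ blocks is unique by the proof of Theorem 6.3(a). It determines $t_\psi$, because only pairs of earlier zones use the through links of zone $j$.

Necessity is immediate. At a solution, the total boarding flow of $\psi$ is below $\mu_\psi-t_\psi$, and the queues in $\Phi$ carry at least $q(\Phi)$.

For sufficiency, suppose that (6.5) holds but there is no solution. Fix the earlier blocks at their solution and the through coordinates at $t_\psi$. Apply Lemma 5.1 to the boarding links of zone $j$, with common upper endpoint $T$. For each large $T$, some coordinate of the resulting point equals $T$. Along a sequence $T\to\infty$, all path flows converge and each $u_b$ converges in $[0,\infty]$. The set $H=\{b:u_b\to\infty\}$ is nonempty.

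Call a pair *captive* if all its paths meet $H$. A noncaptive pair of zone $j$ has a path of bounded cost. By Lemma 4.1(c), its flow on $H$ tends to zero.

Let $\psi$ be a queue meeting $H$, and let $b$ be its first link in $H$. Then $y_b\to\mu_\psi$, whereas $\lim y_{b^-}<\mu_\psi$. When $b^-$ is a through link, the latter inequality follows from (6.5) with $\Phi=\{\psi\}$. Since $E_b\ge0$, we obtain $\lim F_b>0$. Some captive pair may therefore use $b$, and hence every boarding link of $\psi$. Its paths board only once and all meet $H$, so all these links belong to $H$.

Thus $H$ consists of all boarding links of a nonempty set $\Phi$ of queues. Summing $E_b\ge0$ over $H$ and passing to the limit gives
$$
q(\Phi)\ge\lim\sum_{b\in H}F_b\ge\sum_{\psi\in\Phi}(\mu_\psi-t_\psi),
$$
which contradicts (6.5).

Finally, once the first $n$ blocks are solved, the equations of $I_{n+1}$ are solved by $u_a=F_a$. $\square$

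## Appendix C. Proof of Theorem 6.6

In each example, every path starts with its own access link. The constant costs of these links can produce any desired positive logit split at given loads, and they absorb the parameters $\alpha_{ij}$. Non-boarding costs are constant unless stated otherwise.

### C.1. Nonexistence

A run of capacity 1 has one boarding link at each of two stations. Pair 1 has demand $3/2$. It either boards at the first station and rides through the second, or walks. Pair 2 has demand $1/2$ and must board at the second station. Sending all of pair 1 on foot shows that $X\cap Y\ne\emptyset$.

Choose the constants so that pair 1 splits equally when its load is $3/4$. Every feasible flow has this load below $1/2$. Riding is then cheaper by at least $f_1(3/4)-f_1(1/2)>0$, so more than $3/4$ would choose to ride. Hence there is no equilibrium. Adding $\varepsilon x_a$ changes path costs by $O(\varepsilon)$ and preserves the contradiction.

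### C.2. Instability of Dynamic-D

One pair chooses between walking, indexed by 0, and the three positions of one queue. Let $\mu=1728$ and $f_l(x)=-5\ln(1-x/\mu)$. Choose the demand and the constants so that the path flows
$$
(z_0,z_1,z_2,z_3)=(11/2,\ 1584,\ 132,\ 11)
$$
form an equilibrium. It is unique by Theorem 6.3. The residual capacities are $144$, $12$ and $1$, so the slopes $d_l=f_l'$ satisfy $z_ld_l=55$ for $l=1,2,3$.

Consider a perturbation $v$ of the path flows with zero sum. Put $\xi_l=v_1+\dots+v_l$ and $\xi_0=d_0=0$. The linearized logit response on path $l$ is $z_l(s-d_l\xi_l)$, where $s$ is the unique number making these responses sum to zero.

We seek $v$ whose response is $\nu v$, with $s=1$. This requires
$$
\nu v_0=z_0,\qquad(\nu+55)\xi_l=\nu\xi_{l-1}+z_l\quad(l=1,2,3),\qquad v_0+\xi_3=0.
$$
With $\zeta=1+55/\nu$, these equations are solvable if $z_0\zeta^3+z_3\zeta^2+z_2\zeta+z_1=0$, that is, if
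$$
\zeta^3+2\zeta^2+24\zeta+288=(\zeta+6)(\zeta^2-4\zeta+48)=0.
$$
The roots are $-6$ and $2\pm2i\sqrt{11}$. The three eigenvalues $\nu-1$ of the linearized dynamic are therefore
$$
-\frac{62}{7},\qquad \frac29\pm\frac{22\sqrt{11}}{9}\,i .
$$
The equilibrium is hyperbolic and unstable. By the implicit function theorem and continuity of eigenvalues, it persists and remains unstable for small $\varepsilon$.

### C.3. Multiple equilibria

In these examples each pair has two paths. Take two positive flow patterns, write $\Delta$ for the change from the first to the second, and choose $\mu$ above all loads. Suppose that numbers $\Delta c_b$ have the same signs as the nonzero changes of the loads. Suppose also that, for every pair,
$$
\Delta\ln\frac{\text{flow on path 1}}{\text{flow on path 2}}
=\Delta(\text{cost of path 2}-\text{cost of path 1}). \tag{C.1}
$$
Choose $k_b>0$ so that $f_b(x)=k_b/(\mu-x)$ changes by $\Delta c_b$. Choose the access constants so that the first pattern is an equilibrium. By (C.1), the second is an equilibrium as well. It remains to give the patterns and the numbers $\Delta c_b$.

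**Setting 1: one transfer.** A feeder run has boarding links 1 and 2, in that order. A trunk run has boarding links 3 and 4. All feeder passengers transfer at link 4, and nobody alights between the two boarding links of either run. Pair I has demand 4 and uses either links $(1,4)$ or link 3. Pair II has demand 3 and either uses links $(2,4)$ or walks.

Let the feeder flows of the two pairs change from $(1,2)$ to $(3,1)$. The four loads change from $(1,3,3,6)$ to $(3,4,1,5)$. The left sides of (C.1) are $2\ln3$ and $-2\ln2$. Take
$$
\Delta c_1=1,\qquad \Delta c_3=-1,\qquad \Delta c_4=-2-2\ln3,\qquad \Delta c_2=2+2\ln6 .
$$

**Setting 2: no ordering of zones.** Run $A$ visits $1,2,D',3,D$, and run $B$ visits $2,3,1,D,D'$. The pairs $(1,D)$, $(2,D')$ and $(3,D)$ have demands $5$, $4$ and $4$. Each boards $A$ (path 1) or $B$ (path 2) at its own station.

Let their flows on $A$ change from $(1,3,3)$ to $(4,1,1)$. In visiting order, the loads on $A$ change from $(1,4,4)$ to $(4,5,5)$. Those on $B$ change from $(1,2,6)$ to $(3,6,7)$. All loads increase. Indexing the boarding links by run and station, take
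$$
\Delta c_{A1}=\Delta c_{B2}=\Delta c_{B3}=1,\qquad
\Delta c_{B1}=1+2\ln4,\qquad
\Delta c_{A2}=\Delta c_{A3}=1+2\ln3 .
$$

**Setting 3: crowding above the threshold.** Run $A$ visits stations $1,2,3$, and run $B$ visits $1,3,2$. Both then go to the common destination, so each run is one queue. Each departing link has cost $sx$, with $s>2$. The stations have demands $1-2a$, $a$ and $a$, so $\bar\theta q\,g'=s$. Each pair boards $A$ (path 1) or $B$ (path 2) at its own station.

Choose $\eta\in(0,1/2)$ with $s(1-2\eta)>2$. In the first pattern, the flows on $A$ are
$$
\Bigl(\frac{1-3a}{2},\ \frac{(2-\eta)a}{2},\ \frac{(2-\eta)a}{2}\Bigr).
$$
In the second, each pair exchanges its flows on $A$ and $B$. In visiting order, the loads on $A$ change by $(a,\ \eta a,\ -(1-2\eta)a)$. Those on $B$ change by the negatives of these numbers. The crowding cost falls on $A$, and rises on $B$, by $\varphi=s(1-2\eta)a$.

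With $\tau=\ln((2-\eta)/\eta)$, the left sides of (C.1) are $2\ln\frac{1-a}{1-3a}$, $-2\tau$ and $-2\tau$. Take
$$
\Delta c_{A1}=-\Delta c_{B1}=\varphi-\ln\frac{1-a}{1-3a},
$$
$$
\Delta c_{B2}=-\Delta c_{A3}=1,\qquad
\Delta c_{A2}=-\Delta c_{B3}=1+2\varphi+2\tau .
$$
The first quantity equals $(s(1-2\eta)-2)a+O(a^2)$, which is positive for small $a>0$. All signs are then as required.

In each setting, (C.1) is a linear system of full row rank in the numbers $\Delta c_b$. Adding $\varepsilon x_a$ to the other costs changes its constants by $O(\varepsilon)$. A solution with the same strict signs therefore persists. $\square$

## Appendix D. A solution algorithm

The following iteration uses one network loading per step and needs no line search.

**Corollary D.1.** Suppose that Assumptions 4.1 and 4.2 hold, that an equilibrium exists, and that $f_b'\ge d>0$ for all $b$. If
$$
0<h\max_aQ_a\le\bigl(1+2/d+\bar\theta q/2\bigr)^{-1},
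$$
then $u^{k+1}=u^k+hQE(u^k)$ remains in $U$ and converges geometrically to the equilibrium from every $u^0\in U$.

*Proof.* For $a\in\mathcal O$, the update is a convex combination of $u_a$ and $F_a$. For $b\in\mathcal B$, we have $E_b\ge-y_b\ge-(u_b-f_b(0))/d$. Hence $U$ is invariant.

By (6.1) and Lemmas 4.1(b) and 6.1(c), $|J_{aa}|\le1+2/d+\bar\theta q/2$ on $U$. Thus (6.3) applies with this $h$ on every box. The discrete form of (6.4) is
$$
\xi^{k+1}=\xi^k+hA^kQ_{I_j}\xi^k+hr^k .
$$
By Lemma 6.1(d), $\|\xi^{k+1}\|_1\le\|\xi^k\|_1+h\|r^k\|_1$. If the earlier blocks converge geometrically, block $j$ is therefore bounded. Inequality (6.3) then gives geometric convergence of the first $j$ blocks. Induction on $j$ completes the proof. $\square$
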